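# Learning low-rank Pauli channels without entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating each eigenvalue of an $n$-qubit Pauli channel to error $\varepsilon$ takes $\Theta(2^n/\varepsilon^2)$ channel uses without system–ancilla entanglement and $\Theta(1/\varepsilon^2)$ with it. The known lower bound uses channels in which all $4^n$ Pauli errors occur. We ask what remains of it when at most $s$ errors occur and the learner does not know which. For $\varepsilon$ below an absolute constant and $2\le s\le 2^{(1-\gamma)n}$, with $\gamma>0$ fixed, we prove that the entanglement-free sample complexity is $\Theta\big(s/(\varepsilon\log s)+1/\varepsilon^2\big)$. For the same range of $\varepsilon$, we show that $\Omega(2^n/\varepsilon^2)$ rounds of measurement are already necessary at $s=O(n^62^n)$. This rank is optimal up to a factor $O(n^6)$: for $s\le2^{n-1}$, $O(n^2s/\varepsilon+1/\varepsilon^2)$ uses suffice, so at high precision entanglement saves only a constant factor. The lower bounds allow concatenation, mid-circuit measurement and feedforward. The upper bounds use nonadaptive, noiseless stabilizer preparations and measurements.

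---

Pauli channel learning gives one of the cleanest examples of an advantage from entanglement. A Pauli channel applies a random Pauli error, and its eigenvalues are the Fourier coefficients of the error distribution. With Bell pairs between the system and an ancilla, each use of the channel reveals the error, and $\Theta(1/\varepsilon^2)$ uses estimate each eigenvalue to precision $\varepsilon$ [1]. Chen, Oh, Zhou, Huang and Jiang [2] proved that the cost without such entanglement is $\Theta(2^n/\varepsilon^2)$, even with concatenation and mid-circuit measurement. Chen and Gong [3] independently obtained this rate for a narrower class of schemes.

The hard channels in both proofs are perturbations of the completely depolarizing channel. Noise characterization often assumes instead that only $s$ errors occur [4, 5], and Ref. [2] states its barrier only in the absence of such assumptions. Placing a hard channel on a few of the qubits does not settle the sparse case. If the other qubits are idle, the learner can use them as an ancilla. If they are dephased, the channel has more than $2^n$ errors, and the resulting bound is only $\Omega(s/(2^n\varepsilon^2))$.

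In this work we determine, up to a factor polynomial in $n$, how far $s$ can be lowered before the bound of Ref. [2] fails. The bound holds for all small $\varepsilon$ at $s=O(n^62^n)$. At $s=2^{n-1}$ it fails by the entire factor $2^n$ once $\varepsilon$ is small enough. For $s\le2^{(1-\gamma)n}$ and small $\varepsilon$, we find the sample complexity up to constants depending on $\gamma$. In that range, the lack of entanglement costs an additive term $s/(\varepsilon\log s)$.

## I. Setup

Let $d=2^n$, and label the Pauli operators by $V=\mathbb Z_2^{2n}$. Write $\chi_a(b)=1$ if $P_a$ and $P_b$ commute, and $\chi_a(b)=-1$ otherwise. A Pauli channel and its eigenvalues are
$$\Lambda(\rho)=\sum_{b\in V}p(b)P_b\rho P_b,\qquad \lambda_a=\sum_{b\in V}p(b)\chi_a(b).$$
The *rank* of $\Lambda$ is the number of nonzero error rates $p(b)$. It equals the Kraus rank.

We use the *entanglement-free schemes* of Ref. [2]. Such a scheme holds $n$ qubits and unlimited classical memory. After each use of $\Lambda$, it applies a quantum instrument that may depend on all earlier outcomes. By Proposition 1 of Ref. [2], this model has the same sample complexity as one with an arbitrary ancilla and separable operations.

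An instrument is *trivial* if each of its branches is proportional to a channel. The number of *rounds of measurement* is the worst-case number of nontrivial instruments, including the final measurement. It is at most the number of uses.

The task is also that of Ref. [2]. From its classical record, the scheme must produce estimates with
$$\Pr\big[|\widehat\lambda_a-\lambda_a|\le\varepsilon\big]\ge 2/3\quad\text{for each }a\in V.$$
Let $N(n,s,\varepsilon)$ be the least number of uses with which an entanglement-free scheme does this for every Pauli channel of rank at most $s$. Below, $\varepsilon_0>0$, $s_0$ and $C$ are absolute constants.

## II. Bounds on sparse Pauli channel learning

**Theorem 1.** *Fix $0<\gamma<1$. For $2\le s\le2^{(1-\gamma)n}$ and $0<\varepsilon\le\varepsilon_0$,*
$$N(n,s,\varepsilon)=\Theta_\gamma\!\left(\frac{s}{\varepsilon\log s}+\frac1{\varepsilon^2}\right).$$
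*The lower bound holds, with an absolute constant, for all $2\le s\le 2^n$.*

In the range of the theorem, entanglement therefore saves a factor $\Theta_\gamma(1+\varepsilon s/\log s)$. At fixed precision this grows almost linearly with the rank. It is bounded once $\varepsilon\le(\log s)/s$.

*Proof sketch.* For the lower bound, we construct random sparse error rates whose first $O(\log s)$ moments match those of a dense model. The dense model consists of a background independent of $a$, plus a small multiple of the hard channel of Ref. [2]. With fewer than order $s/(\varepsilon\log s)$ uses, the two models give nearly the same record. In the dense model, the record says almost nothing about the sign of the perturbation.

For the upper bound, a stabilizer experiment reveals a line through the error in an affine plane of order $d$. Intersecting lines in a few directions locates the errors that occur often enough. Chebyshev weights compensate for the errors that were missed, which saves the factor $\log s$. The full proofs are in Secs. S3 and S4.

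## III. Bounds near rank $2^n$

In Theorem 1, the coefficient of $1/\varepsilon^2$ does not depend on the rank. The next result locates the rank at which this changes.

**Theorem 2.** *Let $0<\varepsilon\le\varepsilon_0$.*

*(a) If $2\le s\le2^{n-1}$, then $N(n,s,\varepsilon)=O(n^2s/\varepsilon+1/\varepsilon^2)$.*

*(b) If $s\ge Cr^62^n$ for an integer $1\le r\le n$, then $N(n,s,\varepsilon)=\Omega(2^r/\varepsilon^2)$.*

*(c) If $s\ge Cn^62^n$, then $N(n,s,\varepsilon)=\Theta(2^n/\varepsilon^2)$. Here the lower bound also holds for the number of rounds of measurement.*

Thus $\limsup_{\varepsilon\to0}\varepsilon^2N(n,s,\varepsilon)$ is bounded for $s\le 2^{n-1}$. It diverges whenever $s/2^n\to\infty$ with $s\le4^n$, and it reaches its largest possible order by $s=Cn^62^n$.

*Proof sketch.* Part (a) uses the protocol of Theorem 1. For part (c), we add the sparse random error rates to a known channel of rank $O(n^62^n)$ whose outputs are all at least $I/2d$. Such a channel exists by a theorem of Aubrun [6].

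Subtracting half the completely depolarizing channel from it leaves a map that is positive, though generally not completely positive. Positivity is enough for simulation arguments in the entanglement-free model. The known channel therefore hides the rate of any one error behind a background of $1/2d$, even if it never applies that error. Part (b) follows by dephasing $n-r$ qubits. See Secs. S3 and S4.

Lower bounds also persist for channels close to the identity. The sparsity term is unaffected by the noise strength.

**Corollary 3.** *Suppose the learner is also promised that $p(0)\ge1-\eta$, where $0<\eta\le1$ and $0<\varepsilon\le\varepsilon_0\eta$. An entanglement-free scheme still needs $\Omega(s/(\varepsilon\log s))$ uses for $s_0\le s\le2^n$, and $\Omega(\eta2^n/\varepsilon^2)$ uses for $s\ge Cn^62^n$.*

## IV. Discussion

Earlier work on sparse Pauli noise has concentrated on algorithms for the error rates. Flammia and Wallman [4] gave one based on a tree search. Harper, Yu and Flammia [5] hash errors into bins with stabilizer groups. Their guarantee assumes a random support of size $2^{(1-\gamma)n}$, a minimum nonzero rate, and eigenvalue queries with Gaussian noise. Our protocol uses the same hashing idea and needs only the bound on the rank. Flammia and O'Donnell [7] estimate the error rates in $\ell_\infty$ without entanglement. Run at precision of order $\varepsilon/s$, their algorithm solves our task with $\widetilde O(s^2/\varepsilon^2)$ uses.

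Later lower bounds for eigenvalue estimation treat bounded ancillas and low-weight eigenvalues [3, 8], Fisher information [9], and resources obeying the reduction criterion [10]. We know of no earlier lower bound for this task beyond $\Omega(1/\varepsilon^2)$ at ranks $s\le2^n$.

Rates of the form $s/\log s$ were discovered in classical property estimation by Valiant and Valiant [11]. Poissonization, moment matching and Chebyshev estimators come from that line of work [11–14]. Our Lemma S5 is modeled on the support-size estimator of Wu and Yang [14]. Approximately randomizing channels originate with Hayden, Leung, Shor and Winter [15]. Lemma S3 is a variant, for positive maps, of the information bounds in Refs. [2, 3]. What we add is the reduction from sparse to dense channels, the use of a randomizing channel to mask individual error rates, and the matching protocol.

We have not determined the sample complexity between ranks $2^{n-1}$ and $Cn^62^n$. Any improvement on the rank of randomizing Pauli channels would narrow this window. We also do not know whether Theorem 1 holds for rounds of measurement. Finally, our constants are large, so the bounds do not yet give useful benchmarks for experiments.

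---

# Supplemental Materials

## S1. Preliminaries

Write $\mathcal U_b(\rho)=P_b\rho P_b$ and $\mathcal D(\rho)=\mathrm{Tr}(\rho)I/d$. For $a\ne0$, let
$$\mathcal D_{a,\theta}(\rho)=\frac{\mathrm{Tr}(\rho)I+\theta\,\mathrm{Tr}(P_a\rho)P_a}{d}=\frac1{d^2}\sum_b\big(1+\theta\chi_a(b)\big)\,\mathcal U_b(\rho).$$
TVD denotes total variation distance, KL denotes relative entropy, and $\mathrm{Poi}(x)$ is the Poisson law of mean $x$.

**Positive schemes.** We prove the lower bounds in a larger model. In a *positive scheme*, an instrument is any family of positive maps whose sum preserves the trace. Such a scheme can be run with any positive trace-preserving (PTP) map in each of its $N$ slots. Every conditional state is positive, so the record has a probability distribution. This distribution is linear in the map placed in each slot.

**Cited facts.** We use three.

1. *Stabilizer covering* [16]. There are $d+1$ subspaces of $V$, each of size $d$ and labeling commuting operators, whose nonzero elements partition $V\setminus\{0\}$. Probing each of them gives $N(n,s,\varepsilon)=O(d/\varepsilon^2)$ for all $s$ [1, 4].

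2. *Randomizing channels* [6, Theorem 2, for the Pauli measure at accuracy $1/2$]. There is an absolute constant $C_0$ such that, for every $n$, some Pauli channel $\Lambda_*$ of rank at most $C_0n^6d$ satisfies $\|\Lambda_*(\rho)-I/d\|_\infty\le1/2d$ for all states $\rho$.

3. *Markov's polynomial inequality.* If $\deg g\le K$, then $\max_{[0,1]}|g'|\le2K^2\max_{[0,1]}|g|$.

**The coin bound.** Choose $a,b$ with $\chi_a(b)=-1$. The rank-two channels $\frac{1\pm3\varepsilon}2\,\mathcal U_0+\frac{1\mp3\varepsilon}2\,\mathcal U_b$ have $\lambda_a=\pm3\varepsilon$. The record is a randomized function of $N$ independent coin flips, and the two coins have relative entropy $O(\varepsilon^2)$. By Pinsker's inequality, a positive scheme with success probability $0.65$ needs $\Omega(1/\varepsilon^2)$ uses.

## S2. Three lemmas

The first lemma says that a variable that is usually zero can imitate a deterministic shift.

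**Lemma S1.** *Let $K\ge1$ be an integer, and let $w,\delta>0$ satisfy $q:=1000K^2\delta/w\le1$. Put $\delta_\pm=(1\pm\frac12)\delta$. There are random variables $Y,X_+,X_-$ in $[0,w]$ such that*
$$\mathbb E X_\pm^j=\mathbb E(Y+\delta_\pm)^j\qquad(0\le j\le K).$$
*Each of the three is nonzero with probability at most $q$ and has mean at most $1000\delta$.*

*Proof.* Rescale so that $w=1$. On real polynomials of degree at most $K$, use the norm
$$\|f\|=\max_{x\in[0,1]}\frac{|f(x)|}{1+K^2x}.$$

We first show that $\|f'\|\le36K^2\|f\|$. Suppose $\|f\|\le1$. Write $f(x)=f(0)+xg(x)$ and $G=\max_{[0,1]}|g|$. For $x\ge1/(4K^2)$ we have $|g(x)|\le2/x+K^2\le9K^2$. Fact 3 controls $g$ on the remaining interval and gives $G\le9K^2+G/2$. Hence $G\le18K^2$, and
$$|f'(x)|=|g(x)+xg'(x)|\le18K^2(1+2K^2x),$$
which proves the claim.

By Taylor's formula, the operators $(S_\pm f)(x)=f(x+\delta_\pm)-f(x)$ have norm at most
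$$e^{54K^2\delta}-1\le\beta:=108K^2\delta\le1/4.$$
For a signed measure $\mu$ on $[0,1]$, put $\|\mu\|=\int(1+K^2x)\,d|\mu|$. By the Hahn–Banach and Riesz theorems, the functional $f\mapsto\int S_\pm f\,d\mu$ is represented by a signed measure on $[0,1]$ of norm at most $\beta\|\mu\|$.

Let $\mu_0$ be the unit mass at $0$. Given $\mu_i$, let $\nu_i^\pm$ be the two representing measures, and set $\mu_{i+1}=|\nu_i^+|+|\nu_i^-|$. Then $\|\mu_i\|\le(2\beta)^i$. Define
$$\mu=\sum_{i\ge0}\mu_i,\qquad \mu^\pm=\mu+\sum_{i\ge0}\nu_i^\pm=\mu_0+\sum_{i\ge0}(\mu_{i+1}+\nu_i^\pm).$$
Each of these three measures is $\mu_0$ plus a positive measure of norm at most $3\beta/(1-2\beta)\le6\beta$. By construction,
$$\int f\,d\mu^\pm=\int f(x+\delta_\pm)\,d\mu\qquad(\deg f\le K).$$

Taking $f=1$ shows that the three measures have the same mass, which is at least $1$. Normalize them to obtain the laws of $Y$ and $X_\pm$. Each is nonzero with probability at most $6\beta\le q$ and has mean at most $6\beta/K^2\le1000\delta$. ∎

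**Lemma S2.** *Let $B\ge0$, and let $\xi,\xi'$ be bounded nonnegative random variables whose first $K\ge1$ moments agree. Put $\alpha=\min\{6/K,\sqrt{3/(KB)}\}$, with $\alpha=6/K$ if $B=0$. Then*
$$\mathrm{TVD}\big(\mathbb E\,\mathrm{Poi}(B+\xi),\ \mathbb E\,\mathrm{Poi}(B+\xi')\big)\le\frac12\sum_{j>K}\alpha^j\big(\mathbb E\xi^j+\mathbb E\xi'^j\big).$$

*Proof.* Expand $\mathrm{Poi}(B+t)=\sum_jt^jv_j$. The sequence $v_j$ has generating function $e^{B(\zeta-1)}(\zeta-1)^j/j!$. Thus $\|v_j\|_1\le2^j/j!$, and the expansion converges in $\ell_1$.

For $B>0$, direct summation gives
$$\sum_z\frac{\mathrm{Poi}(B+t)(z)\,\mathrm{Poi}(B+t')(z)}{\mathrm{Poi}(B)(z)}=e^{tt'/B},$$
with locally uniform convergence in complex $t,t'$. Comparing coefficients of $(tt')^j$ yields $\sum_zv_j(z)^2/\mathrm{Poi}(B)(z)=1/(j!B^j)$. By Cauchy–Schwarz, $\|v_j\|_1\le(j!B^j)^{-1/2}$.

For $j>K$ we have $j!\ge(K/3)^j$, so $\|v_j\|_1\le\alpha^j$. The terms with $j\le K$ cancel between the two mixtures. ∎

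**Lemma S3.** *Let $\mathcal R$ be a PTP map, $0\le t\le1$ and $|\theta|\le1/2$. Let $\mathbb P_{a,\theta}$ be the law of the record of a positive scheme that makes $N$ uses of $(1-t)\mathcal R+t\mathcal D_{a,\theta}$. Let $\mathbb P_0$ be this law for $\theta=0$. Then*
$$\mathbb E_{a\ne0}\,\mathrm{KL}(\mathbb P_0\|\mathbb P_{a,\theta})\le \frac{Nt\theta^2}{d+1}.$$

*Proof.* Condition on the set of slots in which the second summand acts. Its expected size is $Nt$. Everything between two such slots composes into one positive instrument. By joint convexity of KL, it suffices to treat $t=1$.

Fix the earlier outcomes, and let $\{E_o\}$ be the POVM of the next instrument. Under $\mathbb P_0$, outcome $o$ has probability $q_o=\mathrm{Tr}(E_o)/d$. Under $\mathbb P_{a,\theta}$, it has probability
$$q_o\big(1+\theta\,\mathrm{Tr}(P_a\rho)\,u_a(o)\big),\qquad u_a(o)=\frac{\mathrm{Tr}(E_oP_a)}{\mathrm{Tr}(E_o)},$$
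where $\rho$ is the conditional input state.

We have $\sum_oq_ou_a(o)=0$, and $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. The conditional relative entropy is therefore at most $\theta^2\sum_oq_ou_a(o)^2$, whatever $\rho$ is. Moreover,
$$\sum_{a\ne0}u_a(o)^2=\frac{d\,\mathrm{Tr}(E_o^2)}{(\mathrm{Tr}E_o)^2}-1\le d-1.$$
The chain rule averages the earlier outcomes under $\mathbb P_0$, which does not depend on $a$. Averaging over the $d^2-1$ choices of $a$ completes the proof. ∎

## S3. Lower bounds on Pauli channel learning

All the rank-dependent lower bounds follow from one statement.

**Proposition S4.** *There are absolute constants $c,\varepsilon_1,s_1>0$ with the following property. Let $\tau\in\{0,\frac12\}$, and let $\Lambda_*$ be a Pauli channel of rank $s_*$ with $\Lambda_*(\rho)\ge\tau I/d$ for all states $\rho$. Let $s_1\le s\le d^2$, $K=\lceil\log_2s\rceil$ and $0<\varepsilon\le\varepsilon_1$.*

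*Suppose a positive scheme with $N$ uses estimates each eigenvalue to error $\varepsilon$, with probability at least $0.65$, for every Pauli channel of rank at most $s_*+s$. Then*
$$N\ge c\,\min\left\{\max\left\{\frac{s}{\varepsilon K},\ \frac{\tau s^2}{d\,\varepsilon^2K^3}\right\},\ \frac{d(\tau+\varepsilon)}{\varepsilon^2}\right\}.\tag{S1}$$

*Proof.* Assume that (S1) fails, with $c$ sufficiently small. Take $\varepsilon_1=10^{-5}$, and apply Lemma S1 with
$$\Delta=10\varepsilon,\qquad\delta=\frac{\Delta}{d^2},\qquad w=\frac{10^6K^2\Delta}{s},\qquad q=\frac{s}{1000d^2}.$$
For $x\in[0,\infty)^V$, put $|x|=\sum_bx_b$ and
$$\Lambda_x=\frac{\Lambda_*+\sum_bx_b\,\mathcal U_b}{1+|x|}.$$
Let $\mathbb P_x$ be the law of the record on $\Lambda_x$.

For $a\neq0$ and $\sigma=\pm1$, define two random vectors, each with independent coordinates:

- The *sparse* vector $x^{a,\sigma}$ has $x_b$ distributed as $X_{\sigma\chi_a(b)}$.
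- The *dense* vector $z^{a,\sigma}$ has $z_b=y_b+\delta(1+\sigma\chi_a(b)/2)$, where $y_b$ is distributed as $Y$.

**Step 1: the scheme distinguishes the two sparse models.** The expected number of nonzero coordinates of $x=x^{a,\sigma}$ is at most $s/1000$. Hence $\Lambda_x$ has rank at most $s_*+s$ with probability at least $0.999$.

Put $A=\sum_b\chi_a(b)x_b$. Matching first moments and using $\sum_b\chi_a(b)=0$, we get
$$\mathbb EA=\sigma\Delta/2,\qquad \ell:=\mathbb E|x|=d^2\,\mathbb EY+\Delta\le1001\Delta\le1.$$
The number $\ell$ does not depend on $\sigma$. Both $A$ and $|x|$ have variance at most
$$\sum_b\mathbb Ex_b^2\le1000\Delta w=10^9K^2\Delta^2/s.$$
For $s_1$ large enough, with probability at least $0.999$ both lie within $\Delta/100$ of their means.

Let $\lambda_a^*$ be the eigenvalue of $\Lambda_*$ at $a$, and put $\bar\lambda_\sigma=(\lambda_a^*+\sigma\Delta/2)/(1+\ell)\in[-1,1]$. On the event just described, the eigenvalue of $\Lambda_x$ satisfies
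$$|\lambda_a-\bar\lambda_\sigma|=\frac{\big|(A-\mathbb EA)-\bar\lambda_\sigma(|x|-\ell)\big|}{1+|x|}\le\frac\Delta{50}.$$
Also $\bar\lambda_+-\bar\lambda_-\ge\Delta/2$ and $\varepsilon+\Delta/50<\Delta/4$. Choosing the $\bar\lambda_\sigma$ nearest to $\widehat\lambda_a$ thus identifies $\sigma$ with probability at least $0.64$. For every $a\ne0$,
$$\mathrm{TVD}\big(\mathbb E\,\mathbb P_{x^{a,+}},\ \mathbb E\,\mathbb P_{x^{a,-}}\big)\ge0.28.\tag{S2}$$
In particular, $N\ge1$.

**Step 2: each sparse model is close to its dense model.** Let $M=200N$ and $\phi(x)=\Pr[\mathrm{Poi}(M(1+|x|))<N]$. Chebyshev's inequality gives $\phi(x)\le0.01$. Let $\mathbb Q_x$ be the law that outputs a failure symbol with probability $\phi(x)$ and otherwise samples from $\mathbb P_x$.

Fix $b$ and all coordinates other than $x_b$. We claim that $\mathbb Q_x$ can be generated from a single sample
$$Z\sim\mathrm{Poi}\big(M(\tau/d+x_b)\big)$$
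without knowing $x_b$. To see this, write
$$(1+|x|)\Lambda_x=\Big(\frac\tau d+x_b\Big)\mathcal U_b+\kappa\mathcal R,\qquad \kappa\mathcal R=\Lambda_*-\frac\tau d\,\mathcal U_b+\sum_{b'\ne b}x_{b'}\mathcal U_{b'},$$
where $\kappa=1-\tau/d+\sum_{b'\ne b}x_{b'}>0$. The map $\mathcal R$ is PTP, because $\mathcal U_b(\rho)\le I$ for every state. Neither $\kappa$ nor $\mathcal R$ depends on $x_b$.

Draw $Z'\sim\mathrm{Poi}(M\kappa)$, and shuffle $Z$ copies of $\mathcal U_b$ together with $Z'$ copies of $\mathcal R$. Declare failure if the list has fewer than $N$ entries. Otherwise run the scheme on the first $N$. The length of the list has law $\mathrm{Poi}(M(1+|x|))$. Given the length, the entries are independent and each has mean $\Lambda_x$. Linearity in each slot proves the claim.

Now change $x^{a,\sigma}$ into $z^{a,\sigma}$ one coordinate at a time. By the claim, each change is bounded by Lemma S2 with $B=M\tau/d$, $\xi=MX_\pm$ and $\xi'=M(Y+\delta_\pm)$. Since $\delta_\pm\le qw\le w$,
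$$\mathbb EX_\pm^j+\mathbb E(Y+\delta_\pm)^j\le qw^j+\delta_\pm^j+q(2w)^j\le2q(2w)^j\qquad(j\ge1).$$

The condition $4Mw\alpha\le1$ holds if either
$$M\le\frac K{24w}\qquad\text{or}\qquad M\le\frac{K\tau}{48\,d\,w^2}.$$
One of these is true, because $N$ is less than $c$ times the maximum in (S1). Each change therefore costs at most $q\sum_{j>K}2^{-j}=q2^{-K}$ in TVD. All $d^2$ changes cost at most $d^2q2^{-K}\le0.001$. Passing from $\mathbb Q$ back to $\mathbb P$ at the two ends gives
$$\mathrm{TVD}\big(\mathbb E\,\mathbb P_{x^{a,\sigma}},\ \mathbb E\,\mathbb P_{z^{a,\sigma}}\big)\le0.021.\tag{S3}$$

**Step 3: the two dense models are close on average over $a$.** Condition on $y$, whose law is independent of $a$ and $\sigma$. For $z=z^{a,\sigma}$,
$$(1+|y|+\Delta)\Lambda_z=\Big[\Lambda_*-\tau\mathcal D+\sum_by_b\,\mathcal U_b\Big]+(\tau+\Delta)\mathcal D_{a,\sigma\theta},\qquad\theta=\frac{\Delta}{2(\tau+\Delta)}\le\frac12.$$
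The bracket is a positive multiple of a PTP map that does not depend on $a$ or $\sigma$. So Lemma S3 applies with $t\le\tau+\Delta$. The triangle inequality, Pinsker's inequality and Jensen's inequality give
$$\mathbb E_{a\ne0}\,\mathrm{TVD}\big(\mathbb E\,\mathbb P_{z^{a,+}},\ \mathbb E\,\mathbb P_{z^{a,-}}\big)\le\sqrt{\frac{N\Delta^2}{2(\tau+\Delta)d}}\le0.1.\tag{S4}$$
The last step uses $N<c\,d(\tau+\varepsilon)/\varepsilon^2$.

By (S3) and (S4), the left side of (S2) averages to at most $0.142$. This is a contradiction. ∎

From now on, $\varepsilon_0=\varepsilon_1/2$.

**Proof of the lower bound in Theorem 1.** Apply Proposition S4 with $\Lambda_*=\mathcal U_0$, $\tau=0$, and $s-1$ in place of $s$. For $s_1+1\le s\le d$ this gives $\Omega(s/(\varepsilon\log s))$. The coin bound gives $\Omega(1/\varepsilon^2)$, which also covers the finitely many smaller values of $s$. ∎

**Proof of Theorem 2(c).** The upper bound is Fact 1. For the lower bound, take $\Lambda_*$ from Fact 2, and apply Proposition S4 with $\tau=1/2$ and $s=n^2d$. For large $n$ the hypotheses hold and $K\le2n$, so the right side of (S1) is $\Omega(d/\varepsilon^2)$. The coin bound covers bounded $n$. We have shown the following.

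> $(\star)$ For $\varepsilon\le\varepsilon_1$, a positive scheme with success probability $0.65$ on all Pauli channels of rank at most $s_*+n^2d$ needs $\Omega(d/\varepsilon^2)$ uses.

Now take an entanglement-free scheme that makes at most $R$ rounds of measurement and works up to rank $2s_*+n^2d=O(n^6d)$. Given $\Lambda$ of rank at most $s_*+n^2d$, run the scheme on
$$\tfrac12\Lambda_*+\tfrac12\Lambda=\tfrac14\mathcal D+\tfrac14(2\Lambda_*-\mathcal D)+\tfrac12\Lambda.$$
Since $\Lambda_*$ is known, this estimates the eigenvalues of $\Lambda$ to error $2\varepsilon$. The map $2\Lambda_*-\mathcal D$ is PTP.

We simulate this run by a positive scheme that uses $\Lambda$ only $O(R)$ times. The outcome of a trivial instrument is independent of the state. At the start of a round, we can therefore draw the outcomes of all trivial instruments up to the next measurement. This fixes the length of the round and the channels applied during it. We also draw which of the three summands acts in each slot.

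Everything in the round before the last $\mathcal D$ can be skipped, because $\mathcal D$ erases its input. The expected number of remaining uses of $\Lambda$ is at most $\sum_{j\ge0}\frac12(\frac34)^j=2$ per round. Aborting after $200R$ uses lowers the success probability by at most $0.01$. By $(\star)$, $R=\Omega(d/\varepsilon^2)$. ∎

**Proof of Theorem 2(b).** Take an $r$-qubit Pauli channel $\Lambda$ of rank at most $Cr^62^r$. Tensor it with complete dephasing on $n-r$ further qubits. The product has rank at most $Cr^62^n$, and its eigenvalues include those of $\Lambda$.

Dephasing is a computational-basis measurement followed by preparation of the outcome. We can absorb the measurement into the preceding operation, store its outcome classically, and absorb the preparation into the next instrument. This turns an $n$-qubit scheme for the product into an $r$-qubit entanglement-free scheme for $\Lambda$ with equally many uses. Now apply part (c) on $r$ qubits. ∎

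**Proof of Corollary 3.** Run a scheme with $N$ uses on $(1-\eta)\,\mathcal U_0+\eta\Lambda$, whose rank exceeds that of $\Lambda$ by at most one. This estimates the eigenvalues of $\Lambda$ to error $\varepsilon/\eta$, using $\Lambda$ an expected $\eta N$ times. Aborting if more than $100\eta N$ uses are needed costs at most $0.01$ in success probability.

For $s_0\le s\le d$ with $s_0=s_1+2$, Proposition S4 with $\Lambda_*=\mathcal U_0$ and $\tau=0$ gives $\eta N=\Omega(\eta s/(\varepsilon\log s))$. For $s\ge Cn^6d$, $(\star)$ gives $\eta N=\Omega(\eta^2d/\varepsilon^2)$. ∎

## S4. Upper bounds on Pauli channel learning

The indicator that a Poisson count of mean $x$ is nonzero has expectation $1-e^{-x}$. We replace it by a function whose expectation approaches $1$ at smaller $x$.

**Lemma S5.** *For every odd $m\ge1$, there is a function $h$ on the nonnegative integers with $h(0)=0$, $h(z)=1$ for $z\ge m$, and $|h|\le4^{m-1}$, such that*
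$$0\le1-\mathbb E_{Z\sim\mathrm{Poi}(x)}h(Z)\le\min\{1,\ 2/(mx)\}\qquad(x>0).$$

*Proof.* Let $T_m$ be the Chebyshev polynomial of the first kind, and write $T_m(1+y)=\sum_jt_jy^j$. Then $t_0=1$, $t_1=m^2$, all $t_j\ge0$, and $\sum_jt_j=T_m(2)\le4^m$. Define
$$F(x)=\frac{1-T_m(1-x/m)}{mx}=\sum_{z=0}^{m-1}\frac{(-1)^zt_{z+1}}{m^{z+2}}x^z,\qquad h(z)=1-F^{(z)}(0).$$
Then $h(0)=0$, $h(z)=1$ for $z\ge m$, and $1-\mathbb Eh(Z)=e^{-x}F(x)$.

For $m=1$, $h$ takes only the values $0$ and $1$. For $m\ge3$, the bound $z!\le m^z$ for $z<m$ gives $|h|\le1+4^m/m^2\le4^{m-1}$.

For $x\le2m$, the bounds $|T_m|\le1$ and $|T_m'|\le m^2$ on $[-1,1]$ give $0\le F(x)\le\min\{1,2/(mx)\}$. For $x>2m$, put $u=x/m-1>1$. Since $m$ is odd,
$$0\le mxF(x)=1+T_m(u)\le1+(2u)^m\le1+e^x.$$
Hence $0\le e^{-x}F(x)\le2/(mx)\le1$. ∎

**Proposition S6.** *Let $2\le s\le d/2$, $0<\varepsilon\le1$ and $k=\lceil(2n+7)/\log_2(d/s)\rceil$. Let $m$ be an odd positive integer with either $m=1$ or $4^{m(k+1)}\le\min\{\sqrt s,\ d/s\}$. Then*
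$$N(n,s,\varepsilon)=O\!\left(\frac{k^2s}{m\varepsilon}+\frac1{\varepsilon^2}\right),$$
*and a nonadaptive scheme with stabilizer states and measurements attains this bound.*

*Proof.* Call the $d+1$ subspaces of Fact 1 *directions*, and call their cosets *lines*. Two distinct points of $V$ share a line in exactly one direction.

To *probe* a direction $L$, prepare a joint eigenstate of $\{P_v:v\in L\}$, apply $\Lambda$ once, and measure these operators. The outcome gives $\chi_v(b)$ for all $v\in L$, where $b\sim p$ is the error. This determines the line $b+L$.

**The scheme.** Let $M=200ks/(m\varepsilon)$ and $M'=\lceil M+2000/\varepsilon^2\rceil$.

1. Choose independent uniform directions $L_1,\dots,L_k$. In batch $j$, probe $L_j$ an independent $\mathrm{Poi}(M)$ number of times. Let $Z_j(b)$ count the occurrences of the line $b+L_j$ in batch $j$. Put
$$H=\{b:Z_j(b)\ge1\text{ for all }j\},\qquad G(b)=\prod_{j=1}^kh(Z_j(b)).$$
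For $b\in H$, let $\pi_b$ be the fraction of all directions $L$ with $(b+L)\cap H=\{b\}$.

2. Make $M'$ further probes in independent uniform directions. If the observed line meets $H$ in exactly one point $b$, score $W=G(b)\chi_a(b)/\pi_b$. Otherwise score $W=0$. Let $\widehat\lambda_a$ be the average score.

The probes depend neither on $a$ nor on earlier outcomes. Note that $k\ge3$, that $G$ vanishes outside $H$, and that $|G|\le\Gamma:=4^{(m-1)k}$.

**False points.** Let $S$ be the support of $p$. A point outside $S$ can enter $H$ only if all $k$ of its lines meet $S$. Hence
$$\Pr[H\not\subseteq S]\le d^2(s/d)^k\le2^{-7}.$$
At this cost in failure probability, we may analyze the estimator with $H$ replaced by $H\cap S$. Then $\pi_b\ge1-s/(d+1)\ge1/2$.

**The first stage.** Put $J=\sum_{b\in S}p(b)G(b)\chi_a(b)$, and condition on $\mathbf L=(L_1,\dots,L_k)$. The counts of distinct (batch, line) pairs are independent Poisson variables, and $Z_j(b)$ has mean at least $Mp(b)$. Lemma S5 gives $0\le1-\mathbb E[G(b)\mid\mathbf L]\le2k/(mMp(b))$, so
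$$\big|\mathbb E[J\mid\mathbf L]-\lambda_a\big|\le\frac{2ks}{mM}.\tag{S5}$$

We have $G(b)=1$ unless some $Z_j(b)\le m-1$. Markov's inequality applied to $2^{-Z}$ gives $\Pr[\mathrm{Poi}(x)\le m-1]\le2^{m-1}e^{-x/2}$. Therefore
$$\mathbb E[(G(b)-1)^2\mid\mathbf L]\le \Xi\, e^{-Mp(b)/2},\qquad \Xi:=2^{m+1}k\Gamma^2.\tag{S6}$$

Let $\deg(b)$ count the points of $S$, including $b$, that lie on one of the $k$ lines through $b$. Its expectation is at most $1+ks/d\le k$. Given $\mathbf L$, the variables $G(b)$ and $G(b')$ are independent unless $b'$ is one of these points. Using (S6) and $u^2e^{-Mu/2}\le3/M^2$ for $u\ge0$, we obtain
$$\mathbb E\,\mathrm{Var}(J\mid\mathbf L)\le\mathbb E\sum_{b\in S}\deg(b)\,p(b)^2\,\mathrm{Var}(G(b)\mid\mathbf L)\le\frac{3k\Xi s}{M^2}.\tag{S7}$$

**The second stage.** Let $\nu=p(S\setminus H)$ be the missed mass. Then
$$\mathbb E\nu\le\sum_{b\in S}p(b)\,k\,e^{-Mp(b)}\le ks/M.$$

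Condition on the first stage. If the error in a probe is $b\in H$, the score has mean $G(b)\chi_a(b)$ and second moment at most $2G(b)^2$. If the error is outside $H$, its line meets $H$ with probability at most $s/d$, and $|W|\le2\Gamma$. Thus
$$\mathbb E\,\big|\mathbb E[W\mid\text{first stage}]-J\big|\le\frac{2\Gamma s}{d}\cdot\frac{ks}{M}.\tag{S8}$$
Using $G^2\le2+2(G-1)^2$, (S6), and $ue^{-Mu/2}\le1/M$, we also get
$$\mathbb EW^2\le2\sum_{b\in S}p(b)\,\mathbb EG(b)^2+4\Gamma^2\,\mathbb E\nu\le4+\frac{5\Xi s}M.\tag{S9}$$
Given the first stage, the scores are independent and identically distributed. The expected distance of their average from its conditional mean is therefore at most
$$\sqrt{\mathbb EW^2/M'}\le 2/\sqrt{M'}+\sqrt{5\Xi s}/M.$$

**The total error.** Combine this with (S5), (S7) and (S8), using $\sqrt{3k}+\sqrt5\le4\sqrt k$:
$$\mathbb E|\widehat\lambda_a-\lambda_a|\le\frac2{\sqrt{M'}}+\frac{ks}M\left[\frac2m+\frac{2\Gamma s}d+\frac{4\cdot2^{(m+1)/2}\,\Gamma}{\sqrt s}\right].$$
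For $m=1$ we have $\Gamma=1$, and the bracket is at most $11$. Otherwise the hypothesis on $m$, together with $m2^{(m+1)/2}\le4^m$, bounds it by $8/m$. In both cases,
$$\mathbb E|\widehat\lambda_a-\lambda_a|\le\frac{2\varepsilon}{\sqrt{2000}}+\frac{11\varepsilon}{200}\le\frac\varepsilon{10}.$$

So the error exceeds $\varepsilon$ with probability at most $1/10$. We abort if the first stage calls for more than $10kM$ probes, which also has probability at most $1/10$. The total failure probability is at most $1/5+2^{-7}<1/3$, and the number of uses is at most $10kM+M'$. ∎

**Proof of Theorem 2(a).** Take $m=1$ in Proposition S6, and use $k\le2n+7$. ∎

**Proof of the upper bound in Theorem 1.** If $s>d/2$, then $s\le d^{1-\gamma}$ forces $d<2^{1/\gamma}$, and Fact 1 gives $O_\gamma(1/\varepsilon^2)$. Otherwise Proposition S6 applies, with $k\le\lceil9/\gamma\rceil$ and $\min\{\sqrt s,d/s\}\ge s^{\gamma/2}$. The largest admissible $m$ satisfies
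$$m\ge\max\left\{1,\ \frac{\gamma\log_2s}{4(k+1)}-2\right\}\ge\frac{\gamma\log_2s}{12(k+1)}.$$
Hence $N(n,s,\varepsilon)=O_\gamma\big(s/(\varepsilon\log s)+1/\varepsilon^2\big)$. ∎
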